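# Minimax estimation for convolutions of high-dimensional distributions with a spectral gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ independent vectors with unknown law $\mu$ on $\mathbb R^d$ and estimate the $m$-fold convolution $\mu^{*m}$ under squared Hellinger loss. The only assumption is that $\mu$, once standardized, satisfies a Poincaré inequality with constant $K$; it need not have a density. For fixed $K\ge4$ and $n$ at most polynomial in $d$, we determine the minimax risk up to constant factors, for every $m$. If $d^{k-1}\le n<d^k$ with $k\ge2$, it is of order
$$1\wedge\Big(\frac{md}{n}+\frac{d^k}{n\,m^{k-2}}+\frac{d}{m^{k-1}}\Big).$$
This rate is attained by an explicit estimator built from $k$ empirical cumulants, and the lower bound already holds for smooth strongly log-concave densities. We also prove that, for $K\ge8$ and $d\to\infty$, estimation over the whole class becomes possible when $m$ is of order $K\log d$. Below this order, no sample size is sufficient.

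*AMS Subject Classifications:* 62G07, 62C20, 60F05.

**Keywords.** Convolution of densities. High dimension. Minimax rate. Poincaré inequality. Cumulants.

## 1 Introduction

### 1.1 Problem statement and motivations

An insurer covering $d$ regions or lines of business records a vector of $d$ losses in each period. Reserves and reinsurance prices depend on the joint law of the total over $m$ periods. This leads to the following problem. Given i.i.d. vectors $X_1,\dots,X_n$ with unknown law $\mu$ on $\mathbb R^d$, estimate
$$g=\mu^{*m},$$
the law of the sum of $m$ independent copies of $X_1$. We use the squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Since $H^2\le\|P-Q\|_1\le2H$, a small loss means that the probabilities of all events are well estimated.

Two effects compete. Dimension makes the problem hard: for $m=1$ and $d\ge2$, even a log-concave density cannot be estimated faster than $n^{-2/(d+1)}$ (Kim and Samworth (2016)). Summation makes it easier, and $g$ is nearly Gaussian for regular $\mu$ when $m\gg d$. For $m\ll d$, however, $g$ can be far from every Gaussian law. We ask how much of the cost of dimension a given number of summands removes.

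### 1.2 Previous work

For fixed $m$ and $d$, root-$n$ estimators of $g$ were obtained by Frees (1994), Saavedra and Cao (2000), Schick and Wefelmeyer (2004) and Giné and Mason (2007). Our starting point is Chesneau, Comte and Navarro (2013). They take $d=1$, raise the empirical characteristic function to the power $m$, and study how the smoothness needed for the rate $1/n$ decreases with $m$. The constants in their proofs grow exponentially with $m$. Lauer and Zähle (2015) let $m$ grow, for real claims and real-valued risk measures.

In high dimension, Courtade, Fathi and Pananjady (2019) proved that, under a Poincaré inequality, the squared Wasserstein distance from the normalized sum to the Gaussian law is $O(d/m)$. They also gave an entropy bound, which has an extra logarithm and requires finite Fisher information. Fathi (2021) obtained faster rates when further moments agree with the Gaussian ones. Zhilova (2022) and Koike (2024) established high-dimensional Edgeworth-type expansions for special families of sets, such as balls and rectangles.

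### 1.3 Contributions and relation to prior work

Our main result, Theorem 3.1, gives the minimax rate over all laws with a bounded standardized Poincaré constant. It is exact up to constant factors, jointly in $n$, $m$ and $d$, as long as $n$ is polynomial in $d$. In that range the rate is parametric when $m\ge d$. When $m\ll d$, intervals of $n$ on which the risk decreases like $1/n$ alternate with plateaus.

It follows that, for $m\asymp d^\alpha$ with $0<\alpha\le1$, uniformly consistent estimation is possible if and only if
$$n\gg d^{\,2+(1-\alpha)\lfloor1/\alpha\rfloor}.$$
The exponent jumps at $\alpha=1/2,1/3,\dots$. Theorem 3.2 describes the other end of the scale: the number of summands needed for estimation to be possible at all is of order $K\log d$.

The proofs rest on an approximation result, Proposition 3.1. Under the Poincaré assumption, the first $k$ cumulants of $\mu$ determine $\mu^{*m}$ up to a squared Hellinger error of order $d/m^{k-1}$. This holds even if $\mu$ has a singular part, and even if $\mu^{*m}$ is nearly singular to every Gaussian law. To our knowledge, these results have not appeared in the literature.

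Several tools are borrowed.

- The estimator combines score matching (Hyvärinen (2005)) with a reversed diffusion, analyzed as in Chen et al. (2023). Piecewise polynomial scores were used to learn Gaussian mixtures by Gatmiry, Kelner and Lee (2024) and by Chen, Kontonis and Shah (2024).
- The Stein kernel is that of Courtade, Fathi and Pananjady (2019).
- Proposition 4.1 carries to all orders, with dimension-free constants, an idea that Dembo, Kagan and Shepp (2001), Johnson and Barron (2004) and Johnson (2020) used at orders one and two.
- Appell polynomials and cumulant tensors are classical. They are also central in Bizeul, Klartag and Lehec (2026) and Balasubramanian and Kasiviswanathan (2026).
- Lemma 4.2 uses a weak-type martingale estimate in the manner of Burkholder (1966). Upgrading a weak-type bound by positivity is an idea found in De Philippis and Rindler (2016).

### 1.4 Paper organization

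Section 2 defines the model and the estimator. Section 3 states the upper and lower bounds. Section 4 contains the proofs.

## 2 Estimation procedure

### 2.1 Notations

The Euclidean norm of a vector, matrix or tensor is $|\cdot|$. The space of polynomials of degree at most $l$ on $\mathbb R^d$ is $\mathcal Q_l$. The letters $c,c_0,c_1,\dots$ denote positive absolute constants, and $c$ may change from one occurrence to the next. A law is *isotropic* if it has mean $0$ and covariance $I$.

For $K\ge1$, let $\mathcal P_d(K)$ be the set of laws $\mu$ with an invertible covariance matrix $\Sigma$ such that
$$\operatorname{Var}_\mu F\le K\int\nabla F\cdot\Sigma\nabla F\,d\mu \tag{2.1}$$
for all smooth bounded $F$ with bounded gradient. This class is invariant under invertible affine maps, and (2.1) is preserved by products and convolutions. Inequality (2.1) implies an exponential moment. It therefore extends to all smooth functions whose derivatives grow at most polynomially, which we call *test functions*. See Bakry, Gentil and Ledoux (2014).

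Let $\mathcal C_d$ be the set of densities $e^{-V}$ with $V$ smooth and $\frac12I\preceq\nabla^2V\preceq2I$. For such a density, the Brascamp–Lieb inequality gives $\operatorname{Var}F\le2\mathbb E|\nabla F|^2$ and the Cramér–Rao inequality gives $\Sigma\succeq\frac12I$. Hence $\mathcal C_d\subset\mathcal P_d(4)$.

The minimax risk over a class $\mathcal F$ is
$$R_{n,m}(\mathcal F)=\inf_{\hat g}\sup_{\mu\in\mathcal F}\mathbb E\,H^2(\hat g,\mu^{*m}),$$
where $\hat g$ is a probability measure depending on $X_1,\dots,X_n$.

Let $\mathcal E$ be a linear functional on polynomials with $\mathcal E1=1$, for instance an expectation. Its cumulants are the symmetric tensors $\kappa_j$ defined by the formal identity
$$\log\mathcal E e^{z\cdot x}=\sum_{j\ge1}\langle\kappa_j,z^{\otimes j}\rangle .$$
They are the usual cumulants divided by $j!$. Conversely, any sequence of symmetric tensors defines such a functional.

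### 2.2 Estimator

Fix $k\ge2$. To a law $\nu$ with $k$ finite moments and covariance $\Gamma$, we associate a law $G_{m,k}(\nu)$ that depends only on $\kappa_1(\nu),\dots,\kappa_k(\nu)$. Put $t_0=m^{-7k}$ and $t_1=m^k$.

First, for $t\in[t_0,t_1]$, define a functional $\mathcal E_t$ by
$$\log\mathcal E_te^{z\cdot x}=\sum_{j=1}^km^{1-j/2}\langle\kappa_j(\nu),z^{\otimes j}\rangle+\frac t2\,z\cdot\Gamma z .$$
Next, let $\hat s_t\in(\mathcal Q_{k-1})^d$ solve the linear system
$$\mathcal E_t[\hat s_t\,Q]=-\mathcal E_t[\nabla Q],\qquad Q\in\mathcal Q_{k-1}. \tag{2.2}$$
Finally, with $W$ a standard Brownian motion, solve
$$dy_r=\Gamma\hat s_{t_1-r}(y_r)\,dr+\Gamma^{1/2}dW_r,\qquad y_0\sim\mathcal N(\sqrt m\,\kappa_1(\nu),t_1\Gamma). \tag{2.3}$$
Then $G_{m,k}(\nu)$ is the law of $\sqrt m\,y_{t_1-t_0}$.

On paths that explode, the output is an independent $\mathcal N(m\kappa_1(\nu),m\Gamma)$ vector. The same Gaussian law is used if $\Gamma$ is singular, or if (2.2) is singular for some $t\in[t_0,t_1]$.

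With $\mu_n$ the empirical measure of the sample, our estimator is
$$\hat g_k=G_{m,k}(\mu_n). \tag{2.4}$$

**Remark 2.1** The construction is affine equivariant: mapping $\nu$ by $x\mapsto Ax+b$ maps $G_{m,k}(\nu)$ by $x\mapsto Ax+mb$. For fixed $k$, one evaluation of the drift takes a number of arithmetic operations polynomial in $n$ and $d$. We do not study the discretization of (2.3).

### 2.3 A selection method for $k$

For $d\ge2$, we take
$$k_n=\max\{2,\ 1+\lfloor\log n/\log d\rfloor\}. \tag{2.5}$$
Thus $d^{k_n-1}\le n<d^{k_n}$ when $n\ge d$. The estimator $\hat g_{k_n}$ does not depend on $K$.

## 3 Results

### 3.1 Approximation by cumulants

For two laws $\mu$ and $\nu$, set
$$\Delta_k=\max_{1\le j\le k}m^{1-j/2}\,|\kappa_j(\mu)-\kappa_j(\nu)| .$$

**Proposition 3.1** *Let $m,d\ge1$ and $k\ge2$, and let $\mu\in\mathcal P_d(K)$ be isotropic.*

**Approximation.** *For every law $\nu$ with $k$ finite moments,*
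$$H^2\big(G_{m,k}(\nu),\mu^{*m}\big)\le(2Kk)^{ck}\Big(\Delta_k^2+\frac d{m^{k-1}}\Big). \tag{3.1}$$

**Comparison.** *If $\nu$ is also isotropic and in $\mathcal P_d(K)$, then*
$$\frac19\wedge\frac{\Delta_k^2}{(36K)^k}\ \le\ H^2(\mu^{*m},\nu^{*m})\ \le\ (2Kk)^{ck}\Big(\Delta_k^2+\frac d{m^{k-1}}\Big). \tag{3.2}$$

The order of the remainder cannot be improved. Let $\mu$ and $\nu$ be the $d$-th tensor powers of two isotropic laws in $\mathcal P_1(K)$ whose moments first differ at order $k+1$. Then $\Delta_k=0$, while $\Delta_{k+1}^2$ is a constant times $d/m^{k-1}$, and the left inequality applies with $k+1$.

### 3.2 Performances of $\hat g_k$ and lower bounds

**Proposition 3.2** *Let $n,m,d\ge1$.*

**Upper bound.** *For every $k\ge2$,*
$$\sup_{\mu\in\mathcal P_d(K)}\mathbb E\,H^2(\hat g_k,\mu^{*m})\le(2Kk)^{ck}\Big(\frac{md}n+\frac{d^k}{n\,m^{k-2}}+\frac d{m^{k-1}}\Big). \tag{3.3}$$

**Lower bound.** *For every $j\ge1$,*
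$$R_{n,m}(\mathcal C_d)\ge c_0\Big(1\wedge(2j)^{-cj}\,m^{2-j}\min\{d,\ d^j/n\}\Big). \tag{3.4}$$

Both bounds have a simple reading. The $j$-th cumulant has squared norm $O(d)$, it can be estimated with squared error $O(d^j/n)$, and it enters the loss with weight $m^{2-j}$.

### 3.3 Performances of $\hat g_{k_n}$

**Theorem 3.1** *Let $d\ge2$, $n,m\ge1$, $K\ge4$ and $\mathcal C_d\subset\mathcal F\subset\mathcal P_d(K)$. With $k=k_n$ from (2.5), put*
$$r_n=1\wedge\Big(\frac{md}n+\frac{d^k}{n\,m^{k-2}}+\frac d{m^{k-1}}\Big).$$

**Minimax risk.** *We have*
$$(2k)^{-ck}\,r_n\ \le\ R_{n,m}(\mathcal F)\ \le\ \sup_{\mu\in\mathcal F}\mathbb E\,H^2(\hat g_{k_n},\mu^{*m})\ \le\ (2Kk)^{ck}\,r_n .$$
*In particular, if $n\le d^A$, then $R_{n,m}(\mathcal F)\asymp r_n$, with constants depending only on $A$ and $K$. For $n\ge d$, the order of $r_n$ is as follows.*

| Case | (i) $m\ge d$ | (ii) $m<d$, $n\le md^{k-1}$ | (iii) $m<d$, $n>md^{k-1}$ |
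|---|---|---|---|
| $r_n$ | $1\wedge\dfrac{md}n$ | $1\wedge\dfrac{d^k}{n\,m^{k-2}}$ | $1\wedge\dfrac d{m^{k-1}}$ |

**Sample size.** *Fix $K$ and $\alpha>0$, and let $d\to\infty$ with $m\asymp d^\alpha$. Then $R_{n,m}(\mathcal F)\to0$ if and only if $n/d^{e(\alpha)}\to\infty$, where*
$$e(\alpha)=1+\alpha\quad\text{if }\alpha>1,\qquad e(\alpha)=2+(1-\alpha)\lfloor1/\alpha\rfloor\quad\text{if }\alpha\le1 .$$

In case (i), the rate is that of a Gaussian model with known covariance. In case (iii), multiplying $n$ by as much as $d/m$ does not change the order of the risk.

**Remark 3.1** One may take for $\mathcal F$ the class of all log-concave densities. It lies in $\mathcal P_d(c\log d)$ by Klartag (2023), so the minimax risk is determined up to a power of $\log d$ when $n\le d^A$. The recent preprints of Bizeul, Klartag and Lehec (2026) and Balasubramanian and Kasiviswanathan (2026) prove the Kannan–Lovász–Simonovits conjecture, which places this class in $\mathcal P_d(c)$. With that result, Theorem 3.1 applies to it with no logarithmic loss. Our proofs do not use it.

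### 3.4 Small numbers of summands

**Theorem 3.2**

**Threshold.** *For $K\ge8$ and all $m,d\ge1$,*
$$1-\exp\big(-d\,e^{-8m/K}\big)\ \le\ \inf_{n\ge1}R_{n,m}(\mathcal P_d(K))\ \le\ 5\sqrt d\,e^{-m/(4K)} .$$

**Intermediate range.** *Let $K\ge4$, $d\ge3$ and $(K\log d)^{c_*}\le m\le d$, where $c_*$ is a sufficiently large absolute constant. The least $n$ such that $R_{n,m}(\mathcal P_d(K))\le c_0/2$ satisfies $\log n\asymp(\log d)^2/\log m$, with absolute constants.*

Let $d\to\infty$. If $m\le\frac19K\log d$, the risk is at least $1-o(1)$ whatever the sample size. If $m\ge3K\log d$, it tends to zero for large enough samples.

## Conclusion and perspectives

Under a spectral gap, estimating a convolution power reduces to estimating finitely many cumulant tensors, and this reduction gives the exact minimax order at polynomial sample sizes. Two questions are not settled here:

- the sample size needed over $\mathcal P_d(K)$ when $m$ lies between $K\log d$ and $(K\log d)^{c_*}$;
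- the sample size needed for log-concave densities when $m$ is fixed. By (3.4) it is superpolynomial in $d$, but (3.3) gives no useful upper bound there.

## 4 Proofs

In this section, $C$ stands for any quantity bounded by $(2Kk)^{ck}$. We write $\|\cdot\|_p$ for the $\mathbb L_p$ norm of the Euclidean length under the law at hand, and $\|\cdot\|=\|\cdot\|_2$. For measures, $\|\cdot\|_1$ is the total variation norm.

A random vector $X$ satisfies $\mathrm P(K)$ if $\operatorname{Var}F(X)\le K\,\mathbb E|\nabla F(X)|^2$ for all test functions $F$. Summing over coordinates extends this to tensor-valued $F$. Given independent copies $X_1,\dots,X_m$ of $X$, we put
$$S=X_1+\dots+X_m,\qquad Y=S/\sqrt m .$$
Then $Y$ also satisfies $\mathrm P(K)$, and $\kappa_j(Y)=m^{1-j/2}\kappa_j(X)$.

### 4.1 Intermediary results

The Appell tensors $A_j$ of $X$ are the symmetric tensors defined by
$$\frac{e^{z\cdot x}}{\mathbb Ee^{z\cdot X}}=\sum_{j\ge0}\langle A_j(x),z^{\otimes j}\rangle .$$
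The first lemma collects known facts.

**Lemma 4.1** *Let $X$ satisfy $\mathrm P(K)$.*

*(a) Let $a$ be a symmetric $j$-tensor and $Q=\langle a,A_j\rangle$. Then $\nabla^jQ=a$, $\mathbb E\nabla^iQ(X)=0$ for $i<j$, and $\|Q\|\le K^{j/2}|a|$. Moreover, every polynomial $Q$ equals $\sum_j\langle\mathbb E\nabla^jQ(X),A_j\rangle$.*

*(b) Let $\mathcal E$ be a linear functional with $\mathcal E1=1$. Put $b_i=\mathcal EA_i$ and $\delta_i=\kappa_i(\mathcal E)-\kappa_i(X)$. Suppose that one of these two sequences is bounded in norm by $\eta R^i$ for $1\le i\le j$, where $\eta\le1$. Then the $j$-th term of the other has norm at most $\eta(2R)^j$.*

*(c) If $X$ is isotropic, then $|\kappa_j(X)|\le K^{(j-1)/2}\sqrt d$.*

*(d) If $X$ is isotropic, there is a random matrix $\tau=\tau(X)$ with $\mathbb E\tau=I$ and $\mathbb E\tau^\top\tau\preceq KI$ such that, for all $\theta\in\mathbb R^d$ and all test functions $F$,*
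$$\mathbb E[(\theta\cdot X)F(X)]=\mathbb E[\tau\theta\cdot\nabla F(X)]. \tag{4.1}$$

**Proof of Lemma 4.1.** (a) The generating function gives $\mathbb EA_j(X)=0$ for $j\ge1$. It also gives $\partial_l\langle a,A_j\rangle=\langle a_l,A_{j-1}\rangle$, where $a_l$ is the $l$-th slice of $a$. The first three claims follow by induction, using $\mathrm P(K)$ for the third. The expansion holds because a polynomial whose derivatives of all orders are centered is zero.

(b) We have $1+\sum_{i\ge1}\langle b_i,z^{\otimes i}\rangle=\exp\sum_{i\ge1}\langle\delta_i,z^{\otimes i}\rangle$. Expand the exponential or the logarithm. The $j$-th term of either sequence is a sum, over the $2^{j-1}$ compositions of $j$, of symmetrized tensor products of terms of the other. All coefficients have modulus at most one.

(c) Differentiating $\log\mathbb Ee^{z\cdot X}$ gives $j\kappa_j=\mathbb E[X\otimes A_{j-1}(X)]$. By (a) and the Cauchy–Schwarz inequality, each of the $d$ slices has norm at most $K^{(j-1)/2}$.

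(d) By $\mathrm P(K)$, the map $\nabla F\mapsto\mathbb E[(\theta\cdot X)F(X)]$ is well defined on gradients, with norm at most $\sqrt K|\theta|$ in $\mathbb L_2$. Let $\tau\theta$ be its Riesz representative in the closure of the gradients. It is linear in $\theta$, and taking $F$ linear gives $\mathbb E\tau=I$. □

The next lemma shows that a spectral gap alone makes sums almost smooth.

**Lemma 4.2** *Let $\mu\in\mathcal P_d(K)$ be isotropic. For every $u>0$,*
$$\|\mu^{*m}-\mu^{*m}*\mathcal N(0,2uI)\|_1\le5\big(d\,e^{-m/(2K)}+\sqrt{ud}\big)^{1/2}.$$

**Proof of Lemma 4.2.** *Approximate integration by parts.* Put $N_i=I-\tau(X_i)/K$, so that $\mathbb EN_i^\top N_i\preceq(1-1/K)I$. If $v$ is a square integrable function of $X_1,\dots,X_{i-1}$, then (4.1), applied in the variable $X_i$, gives
$$\mathbb E[v\cdot\nabla F(S)]=K^{-1}\mathbb E[(v\cdot X_i)F(S)]+\mathbb E[N_iv\cdot\nabla F(S)].$$
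Let $M_0=I$, $M_i=N_i\cdots N_1$, $M=M_m$ and $\xi=K^{-1}\sum_{i\le m}M_{i-1}^\top X_i$. By iteration,
$$\mathbb E\nabla F(S)=\mathbb E[F(S)\xi]+\mathbb E[M^\top\nabla F(S)]. \tag{4.2}$$
Independence gives $\mathbb E|M_i|^2\le d(1-1/K)^i$. The terms of $\xi$ are orthogonal, so $\mathbb E|\xi|^2\le d$.

Let $\varphi_t$ be the $\mathcal N(0,tI)$ density. Define three solutions of the heat equation:
$$p_t(y)=\mathbb E\varphi_t(y-S),\qquad\beta_t(y)=\mathbb E[\xi\varphi_t(y-S)],\qquad\mathsf M_t(y)=\mathbb E[M\varphi_t(y-S)].$$
By (4.2), $\partial_ap_t=\sum_b\partial_b(\mathsf M_t)_{ba}-(\beta_t)_a$. Therefore
$$|\nabla p_t|^2\le2d\,|\nabla\mathsf M_t|^2+2|\beta_t|^2. \tag{4.3}$$

*A stopping argument.* Fix $y$, $0<\eta<u$ and a Brownian motion $B$. For $0\le r\le u-\eta$, evaluate $p_{u-r}$, $\beta_{u-r}$ and $\mathsf M_{u-r}$ at $y+B_r$. This gives bounded continuous martingales $L_r$, $\mathsf b_r$ and $\mathsf N_r$. The process $V_r=\sqrt d\,|\mathsf N_r|+\sqrt u\,|\mathsf b_r|$ is a submartingale, and
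$$\mathbb EV_{u-\eta}\le w(y):=\mathbb E\big[(\sqrt d\,|M|+\sqrt u\,|\xi|)\varphi_u(y-S)\big].$$

Suppose that $w(y)<L_0=p_u(y)$, so that $V_0<L_0$. Let $\sigma$ be the first time at which $V$ reaches $L_0$, or $u-\eta$ if there is none. By Doob's inequality, $V$ reaches $L_0$ with probability at most $w(y)/L_0$. By (4.3), Itô's isometry and optional stopping,
$$\mathbb E(L_\sigma-L_0)^2\le2d\,\mathbb E|\mathsf N_\sigma|^2+2u\,\mathbb E|\mathsf b_\sigma|^2\le2\,\mathbb EV_\sigma^2\le2L_0w(y).$$
Since $L$ is a nonnegative martingale,
$$\mathbb E|L_{u-\eta}-L_0|=2\,\mathbb E(L_0-L_{u-\eta})_+\le2w(y)+2\sqrt{2p_u(y)w(y)} .$$
This bound also holds when $w(y)\ge L_0$, because $(L_0-L_{u-\eta})_+\le L_0$.

Now integrate in $y$. After the change of variable $x=y+B_{u-\eta}$, Jensen's inequality bounds the left side below by $\int|p_\eta-p_{2u-\eta}|$. The right side is at most $2\bar w+2\sqrt{2\bar w}$, where
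$$\bar w=\int w\le d\,e^{-m/(2K)}+\sqrt{ud}.$$
We may assume $\bar w\le1$, and then this is at most $5\sqrt{\bar w}$. Let $\eta\to0$ and use the lower semicontinuity of total variation under weak convergence. □

Say that a random vector $U$ has *information at most $J$* if there is a random vector $\zeta$ with $\mathbb E\zeta\zeta^\top\preceq JI$ such that $\mathbb E\nabla F(U)=\mathbb E[F(U)\zeta]$ for all test functions $F$. Then $\mathbb E\zeta=0$. We may replace $\zeta$ by $\mathbb E[\zeta\mid U]$, which is minus the score of $U$.

The next three results use the following assumption, with $k\ge2$.

**(A)** $X$ is isotropic, satisfies $\mathrm P(K)$, has a density, and has information at most $3m^{7k}$. Moreover $m\ge(2Kk)^{c_1}$.

Here $c_1$ is chosen so large that (A) implies
$$m\ge24Kk^3,\qquad e^{m/(24Kk)}\ge3Km^{7k}. \tag{4.4}$$

**Lemma 4.3** *Assume (A) and let $h=\lfloor m/2\rfloor$. For every test function $F$ and every $j\le2k$,*
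$$\mathbb E\,\big|\mathbb E[\nabla^jF(S)\mid X_1,\dots,X_h]\big|^2\le(72k/m)^j\,\mathbb E|F(S)|^2. \tag{4.5}$$
*Under the law of $Y$, every tensor-valued polynomial $Q$ of degree at most $2k$ satisfies*
$$\|\nabla^jQ\|\le C\|Q\|\quad(j\ge0),\qquad\|Q\|_4\le C\|Q\|. \tag{4.6}$$

**Proof of Lemma 4.3.** Let $U$ have information at most $J$, with vector $\zeta$, and let $X$ be independent of $(U,\zeta)$. Write $\theta=\varepsilon\tau\theta+(I-\varepsilon\tau)\theta$. Apply (4.1) to the first part, and integrate by parts in $U$ for the second. This shows that $\varepsilon X+(I-\varepsilon\tau)^\top\zeta$ is an admissible vector for $U+X$. Its two terms are uncorrelated, so $U+X$ has information at most
$$J'=\varepsilon^2+J(1-2\varepsilon+K\varepsilon^2).$$

Let $\ell=\lfloor m/(12k)\rfloor\ge m/(24k)$. Start from one summand and add $\ell$ more, with $\varepsilon=1/K$. By (4.4), the information is then at most $1/K+3m^{7k}e^{-\ell/K}\le2/K$. Add $\ell$ further summands, with $\varepsilon=J/(1+KJ)$. At each of these steps $J'=J-J^2/(1+KJ)\le J-J^2/3$, so $1/J'\ge1/J+1/3$. Hence a sum of $2\ell+1$ copies of $X$ has information at most $3/\ell\le72k/m$.

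The summands $X_{h+1},\dots,X_m$ contain $2k$ disjoint blocks of this size. Let $\zeta_1,\dots,\zeta_{2k}$ be the corresponding independent vectors. Conditionally on $X_1,\dots,X_h$, the expectation of $\nabla^jF(S)$ equals that of $F(S)\,\zeta_1\otimes\dots\otimes\zeta_j$. For every tensor $a$,
$$\mathbb E\langle a,\zeta_1\otimes\dots\otimes\zeta_j\rangle^2\le(72k/m)^j|a|^2 .$$
The Cauchy–Schwarz inequality gives (4.5), and summing over coordinates extends it to tensor-valued $F$.

After rescaling, (4.5) yields $|\mathbb E\nabla^jQ(Y)|\le(72k)^{j/2}\|Q\|$. Iterating
$$\|\nabla^jQ\|^2\le|\mathbb E\nabla^jQ(Y)|^2+K\|\nabla^{j+1}Q\|^2$$
proves the first part of (4.6). Next, $\mathrm P(K)$ applied to $|Q|^2$ gives $\|Q\|_4^4\le\|Q\|^4+4K\|Q\|_4^2\|\nabla Q\|_4^2$. Hence $\|Q\|_4^2\le\|Q\|^2+4K\|\nabla Q\|_4^2$, and by iteration $\|Q\|_4^2\le\sum_{j\le2k}(4K)^j\|\nabla^jQ\|^2\le C\|Q\|^2$. □

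The main step is that the score of a sum is nearly a polynomial.

**Proposition 4.1** *Assume (A), and suppose that $X$ satisfies $\mathrm P(K')$ with $K'\le K$. Let $\rho$ be the score of $Y$, and let $s$ be its orthogonal projection on $(\mathcal Q_{k-1})^d$ under the law of $Y$. Then*
$$\|\rho-s\|^2\le C\,(K'-1)\,d\,m^{1-k}.$$

**Proof of Proposition 4.1.** *Hoeffding kernels.* For a tensor-valued test function $G$ and $0\le i\le m$, let
$$G_i(x_1,\dots,x_i)=\prod_{l\le i}(\mathrm{Id}-\mathbb E_l)\ \mathbb E\,G(x_1+\dots+x_i+X_{i+1}+\dots+X_m),$$
where $\mathbb E_l$ integrates $x_l$ against the law of $X$. Hoeffding's decomposition gives
$$\mathbb E\langle G(S),G'(S)\rangle=\sum_{i}\binom mi\mathbb E\langle G_i,G_i'\rangle. \tag{4.7}$$

The gradient of $G_{i+1}$ in $x_{i+1}$ is $(\nabla G)_{i+1}+(\nabla G)_i$. Thus $G_{i+1}-(\nabla G)_i\cdot x_{i+1}$ is centered in $x_{i+1}$, and its gradient in that variable is $(\nabla G)_{i+1}$. By $\mathrm P(K)$,
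$$\|G_{i+1}-(\nabla G)_i\cdot x_{i+1}\|\le\sqrt K\,\|(\nabla G)_{i+1}\|. \tag{4.8}$$

For a real test function $F$, put
$$a_r(F)=\mathbb E\nabla^rF(S),\qquad D_r(F)=\max_{i+j=r}\|(\nabla^jF)_i\|,\qquad\lambda=k\sqrt K .$$
Write $a[x_1,\dots,x_i]$ for the contraction of a tensor $a$ with $i$ vectors. Contraction with an independent isotropic vector preserves the $\mathbb L_2$ norm. Applying (4.8) $i$ times therefore gives, for $i\le r<k$,
$$\|(\nabla^{r-i}F)_i-a_r(F)[x_1,\dots,x_i]\|\le\lambda D_{r+1}(F). \tag{4.9}$$
In particular,
$$D_r(F)\le|a_r(F)|+\lambda D_{r+1}(F). \tag{4.10}$$

*Use of orthogonality.* Now let $F$ be orthogonal to $\mathcal Q_{k-1}$ under the law of $S$, and write $a_r=a_r(F)$, $D_r=D_r(F)$. We claim that
$$D_r\le4\lambda D_{r+1},\qquad0\le r<k. \tag{4.11}$$

Fix $r<k$ and let $Q=\langle a_r,A_r\rangle$, where $A_r$ is the Appell tensor of $S$. A polynomial of degree less than $i$ has a zero Hoeffding kernel of order $i$. So $D_{r+1}(Q)=0$, and $Q_i=0$ for $i>r$. By Lemma 4.1(a), (4.9) and (4.10),
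$$Q_r=a_r[x_1,\dots,x_r],\qquad\|Q_i\|\le\lambda^{r-i}|a_r|\quad(i\le r).$$
By (4.9) again, $\mathbb E[F_rQ_r]\ge|a_r|^2-\lambda D_{r+1}|a_r|$.

Insert these bounds in (4.7), whose left side $\mathbb E[F(S)Q(S)]$ is zero. Since $\binom mi/\binom mr\le(2k/m)^{r-i}$, we obtain
$$|a_r|\le\lambda D_{r+1}+\sum_{i<r}(2k\lambda/m)^{r-i}D_i .$$
Suppose that (4.11) holds at all indices below $r$. Then the sum is at most $D_r\sum_{l\ge1}(8k\lambda^2/m)^l$, which is at most $D_r/2$ by (4.4). Now (4.10) gives $D_r\le2\lambda D_{r+1}+D_r/2$. This proves (4.11) by induction on $r$.

*Bound at order $k$.* Let $i+j=k$. Hoeffding's decomposition in $X_1,\dots,X_h$ and (4.5) give
$$\binom hi\|(\nabla^jF)_i\|^2\le(72k/m)^j\|F\|^2 .$$
As $\binom hi\ge(m/(3k))^i$, we get $D_k\le(72k/m)^{k/2}\|F\|$. By (4.11),
$$D_2\le C\,m^{-k/2}\|F\| .$$

*Conclusion.* Let $\tau$ be the kernel of Lemma 4.1(d) for the constant $K'$, and let $|\theta|=1$. By symmetry and orthogonality, $\mathbb E[(\theta\cdot X_1)F(S)]=0$. So (4.1) gives
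$$0=\theta\cdot a_1+\mathbb E\big[(\tau(X_1)-I)\theta\cdot(\nabla F)_1(X_1)\big].$$
Since $\mathbb E|(\tau-I)\theta|^2\le K'-1$, it follows that $|a_1|\le\sqrt{K'-1}\,D_2$. Therefore
$$|\mathbb E[F(S)\rho(Y)]|=\sqrt m\,|a_1|\le C\sqrt{K'-1}\;m^{(1-k)/2}\|F\| .$$
Test functions orthogonal to $\mathcal Q_{k-1}$ are dense in the orthogonal complement of $\mathcal Q_{k-1}$, as one sees by subtracting polynomial projections from smooth compactly supported functions. Each of the $d$ coordinates of $\rho-s$ thus has norm at most $C\sqrt{K'-1}\,m^{(1-k)/2}$. □

**Lemma 4.4** *Assume (A), and let $\rho$ and $s$ be as above. Let $\mathcal E$ be a linear functional with $\mathcal E1=1$ such that $|\kappa_j(\mathcal E)-\kappa_j(Y)|\le\delta$ for $j\le2k$. If $\delta\le(2Kk)^{-c_2k}$, then the system*
$$\mathcal E[\hat sQ]=-\mathcal E[\nabla Q],\qquad Q\in\mathcal Q_{k-1},$$
*has a unique solution $\hat s\in(\mathcal Q_{k-1})^d$, and $\|\hat s-\rho\|\le2\|\rho-s\|+C\delta$.*

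**Proof of Lemma 4.4.** All expectations are under the law of $Y$. By Lemma 4.1(a), (b) and (4.6), for $Q\in\mathcal Q_{2k}$,
$$|\mathcal EQ-\mathbb EQ|\le\sum_{j=1}^{2k}2^j\delta\,|\mathbb E\nabla^jQ|\le C\delta\|Q\| .$$
Hence there is $w\in\mathcal Q_{2k}$ with $\|w\|\le C\delta$ such that $\mathcal EQ=\mathbb E[(1+w)Q]$ on $\mathcal Q_{2k}$.

For $v\in(\mathcal Q_{k-1})^d$, (4.6) gives $|\mathbb E[w|v|^2]|\le\|w\|\,\|v\|_4^2\le\frac12\|v\|^2$ when $c_2$ is large. So $\mathcal E|v|^2\ge\frac12\|v\|^2$, and the system is nonsingular.

Take $v=\hat s-s$. The definition of $s$ gives $\mathbb E[\operatorname{div}v+s\cdot v]=0$. Using the system, and then integrating by parts, we find
$$\tfrac12\|v\|^2\le\mathcal E|v|^2=-\mathbb E[w(\operatorname{div}v+s\cdot v)]=\mathbb E[\nabla w\cdot v]+\mathbb E[w(\rho-s)\cdot v].$$
By Hölder's inequality and (4.6), the right side is at most $C\delta\|v\|(1+\|\rho-s\|)$. For large $c_2$ this gives $\|v\|\le C\delta+\|\rho-s\|$. □

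**Lemma 4.5** *If $\mu$ and $\nu$ satisfy $\mathrm P(K)$, then for every $j\ge1$,*
$$H^2(\mu^{*m},\nu^{*m})\ge\tfrac19\wedge(36K)^{-j}\,m^{2-j}\,|\kappa_j(\mu)-\kappa_j(\nu)|^2 .$$

**Proof of Lemma 4.5.** Let $Y$ and $Y'$ be the two normalized sums, and suppose that their Hellinger distance $\eta$ is at most $1/3$. By the Cauchy–Schwarz inequality,
$$|\mathbb EQ(Y')-\mathbb EQ(Y)|\le\eta\,(\|Q(Y)\|+\|Q(Y')\|).$$
Let $A_j$ be the Appell tensors of $Y$, and put $v_j=\sup_{|a|=1}\|\langle a,A_j(Y')\rangle\|$, so that $v_0=1$. By Lemma 4.1(a), for $j\ge1$,
$$|\mathbb EA_j(Y')|\le\eta(K^{j/2}+v_j).$$
Property $\mathrm P(K)$ for $Y'$ then gives $v_j\le\sqrt K\,v_{j-1}+\eta(K^{j/2}+v_j)$. By induction $v_j\le(2\sqrt K)^j$, so $|\mathbb EA_j(Y')|\le\eta(3\sqrt K)^j$. Lemma 4.1(b) yields $|\kappa_j(Y')-\kappa_j(Y)|\le\eta(6\sqrt K)^j$. □

### 4.2 Proof of the main results

#### 4.2.1 Proof of Proposition 3.1

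**Approximation.** Put $\varepsilon^2=\Delta_k^2+dm^{1-k}$. Since $H^2\le2$, we may assume that $\varepsilon\le(2Kk)^{-c_3k}$, with $c_3$ as large as we wish. Then $m\ge(2Kk)^{c_1}$, and the covariance $\Gamma$ of $\nu$ satisfies $\frac12I\preceq\Gamma\preceq2I$.

Let $B$ be a Brownian motion independent of $Y$. Put $Y_t=Y+\Gamma^{1/2}B_t$, and let $\rho_t$ be the score of $Y_t$.

*Error in the drift.* Fix $t\in[t_0,t_1]$ and set $T=(I+t\Gamma)^{-1/2}$. Then $TY_t$ has the law of the normalized sum of $m$ copies of
$$X^t=T\big(X+\sqrt t\,\Gamma^{1/2}Z\big),$$
where $Z\sim\mathcal N(0,I)$ is independent of $X\sim\mu$. The vector $X^t$ is isotropic and has a density. Gaussian integration by parts shows that its information is at most $1+2/t\le3m^{7k}$. Since $T(KI+t\Gamma)T=I+(K-1)T^2$, it satisfies $\mathrm P(K')$ with
$$K'=1+\frac{K-1}{1+t/2}.$$
Thus (A) holds for $X^t$.

For $j\le k$, the $j$-th cumulants of $\mathcal E_t$ and $Y_t$ differ by at most $\Delta_k$. For $k<j\le2k$, they differ by $m^{1-j/2}|\kappa_j(\mu)|$, which is at most $K^k\varepsilon$ by Lemma 4.1(c). After the change of variables $T$, all these differences are at most
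$$\delta=K^k\varepsilon\,(1+t/2)^{-1/2}.$$

Lemma 4.4 applies. It shows that (2.2) is nonsingular on $[t_0,t_1]$, so the coefficients of $\hat s_t$ are continuous in $t$. Under the change of variables, scores and solutions of (2.2) are both multiplied by $T^{-1}$. Lemma 4.4 and Proposition 4.1 therefore give
$$\mathbb E\,|T^{-1}(\hat s_t-\rho_t)(Y_t)|^2\le\frac{C\varepsilon^2}{1+t}.$$
Because $T\Gamma T\preceq2(1+2t)^{-1}I$, we conclude that
$$\int_{t_0}^{t_1}\mathbb E\,|\Gamma^{1/2}(\hat s_t-\rho_t)(Y_t)|^2\,dt\le C\varepsilon^2. \tag{4.12}$$

*Comparison of the diffusions.* We use two standard facts. First, the process $r\mapsto Y_{t_1-r}$, $0\le r\le t_1-t_0$, solves the equation in (2.3) with $\rho$ in place of $\hat s$ (Haussmann and Pardoux (1986)). Second, let $P$ and $\hat P$ be the laws of two diffusions with noise $\Gamma^{1/2}dW$ and drifts $b$ and $\hat b$, where $\hat b$ is bounded and Lipschitz. Then Girsanov's theorem gives
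$$\mathrm{KL}(P\|\hat P)\le\mathrm{KL}(P_0\|\hat P_0)+\frac12\,\mathbb E_P\int|\Gamma^{-1/2}(b-\hat b)|^2\,dr ;$$
see Chen et al. (2023).

By convexity, the divergence between the initial laws is at most
$$\frac{\mathbb E|\Gamma^{-1/2}(Y-\sqrt m\,\kappa_1(\nu))|^2}{2t_1}\le\frac{d+1}{m^k}\le2\varepsilon^2 .$$
Apply Girsanov's bound with the drift of (2.3) smoothly cut off outside a ball of radius $R$. Map each path to its endpoint if it stays in this ball, and otherwise to an independent $\mathcal N(\sqrt m\,\kappa_1(\nu),\Gamma)$ vector. This map does not increase the divergence, and $H^2\le\mathrm{KL}$.

Let $R\to\infty$. The drift term converges to half the integral in (4.12), by dominated convergence. The two output laws, scaled by $\sqrt m$, converge in total variation to the law of $\sqrt m\,Y_{t_0}$ and to $G_{m,k}(\nu)$. Hence
$$H^2\big(G_{m,k}(\nu),\ \mu^{*m}*\mathcal N(0,mt_0\Gamma)\big)\le C\varepsilon^2. \tag{4.13}$$

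*Removal of the noise.* Take $u=m^{-4k}$. A shift by $x$ moves $\mathcal N(0,2uI)$ by at most $|x|/\sqrt u$ in total variation norm. By the triangle inequality, Lemma 4.2 and (4.4),
$$\|\mu^{*m}-\mu^{*m}*\mathcal N(0,mt_0\Gamma)\|_1\le10\big(d\,e^{-m/(2K)}+\sqrt{ud}\big)^{1/2}+\sqrt{2dmt_0/u}\le16\sqrt d\,m^{-k}\le16\varepsilon^2 .$$
Together with (4.13) and $H^2\le\|\cdot\|_1$, this proves (3.1).

**Comparison.** Apply (3.1) to the pairs $(\mu,\nu)$ and $(\nu,\nu)$, and use the triangle inequality. This gives the upper bound in (3.2). The lower bound is Lemma 4.5. □

#### 4.2.2 Proof of Proposition 3.2

**Upper bound.** By Remark 2.1, we may assume that $\mu$ is isotropic. Let $A_j$ be its Appell tensors, and put
$$b_j=\int A_j\,d\mu_n,\qquad\eta=\max_{1\le j\le k}(Kd)^{-j/2}|b_j| .$$
Summing Lemma 4.1(a) over an orthonormal basis of symmetric tensors gives $\mathbb E|b_j|^2\le(Kd)^j/n$. Hence $\mathbb E\eta^2\le k/n$.

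If $\eta\le1$, Lemma 4.1(b) gives $|\kappa_j(\mu_n)-\kappa_j(\mu)|\le\eta(4Kd)^{j/2}$ for $j\le k$. For the pair $(\mu,\mu_n)$ we then have
$$\Delta_k^2\le(4K)^k\eta^2\max_{j\le k}m^{2-j}d^j\le(4K)^k\eta^2\,(md+m^{2-k}d^k),$$
and we apply (3.1). If $\eta>1$, the loss is at most $2\le2\eta^2md$. Taking expectations proves (3.3).

**Lower bound.** For $j=1$, use the laws $\mathcal N(\theta,I)$. The squared Hellinger distance between two of their convolution powers is $2(1-e^{-m|\theta-\theta'|^2/8})$. The usual bounds for a Gaussian mean (Fano's lemma for large $d$, two points otherwise; see Tsybakov (2009)) give
$$R_{n,m}(\mathcal C_d)\ge c_0(1\wedge md/n).$$
This also proves (3.4) whenever $d\le(2j)^{c_4}$, since then $m^{2-j}d^j/n\le(2j)^{c_4j}md/n$.

Now let $j\ge2$ and $d>(2j)^{c_4}$, with $c_4$ large. By appending independent standard Gaussian coordinates, we may assume that $d=jp$ for an integer $p$; this costs a factor at most $2^j$.

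*The family.* Write $x=(x^1,\dots,x^j)$, with blocks in $\mathbb R^p$. For $U\in(\mathbb R^p)^{\otimes j}$, put $U(x)=\langle U,x^1\otimes\dots\otimes x^j\rangle$. Let $\|U\|_{\rm inj}$ be the maximum of $U(x)$ over unit vectors $x^1,\dots,x^j$.

Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,9]$ and to $0$ on $[10,\infty)$. Set $\chi(x)=\chi_0(|x|^2/d)$ and define the density
$$f_U(x)\propto\exp\big(-|x|^2/2+\chi(x)U(x)\big).$$
For $i=0,1,2$, the $i$-th derivatives of $U(x)$ and of $\chi$ have operator norms at most $j^i\|U\|_{\rm inj}|x|^{j-i}$ and $c\,d^{-i/2}$ respectively. Hence $f_U\in\mathcal C_d$ for all $U$ in the convex set
$$\mathcal U=\{U:\ \|U\|_{\rm inj}\le c_5^{-j}d^{1-j/2}\}.$$

The density $f_U$ is unchanged when two blocks change sign. Therefore
$$\text{every multilinear form in a nonempty proper subset of the blocks has mean zero.} \tag{4.14}$$

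*Variance bounds.* Let $X\sim f_U$ with $U\in\mathcal U$. We claim that, for every tensor $D\in(\mathbb R^p)^{\otimes j}$,
$$2^{-j}|D|^2\le\operatorname{Var}D(X)\le(2j)^j|D|^2,\qquad\|(1-\chi(X))D(X)\|^2\le\tfrac14\operatorname{Var}D(X). \tag{4.15}$$

By (4.14), the derivatives of $D(x)$ of orders $1,\dots,j-1$ are centered. The derivative of order $j$ has squared norm $j!|D|^2$. Applying $\mathrm P(2)$ $j$ times gives the upper bound on the variance.

Given the other blocks, each block has covariance at least $\frac12I$, by the Cramér–Rao inequality. Using this for one block after another gives the lower bound.

Finally, $X$ is centered, $\mathbb E|X|^2\le2d$, and strong log-concavity gives $\mathbb P(|X|>\sqrt{2d}+r)\le e^{-r^2/4}$. So
$$\mathbb E\big[|X|^{2j}\mathbf 1_{|X|^2>9d}\big]\le(cj)^je^{-d/c}\le2^{-j-2}$$
when $c_4$ is large. As $|D(x)|\le|D|\,|x|^j$, the last claim in (4.15) follows.

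*Separation.* Let $M(U)=\mathbb E[X^1\otimes\dots\otimes X^j]$ under $f_U$. By (4.14), the joint cumulant of $j$ coordinates taken from distinct blocks equals their joint moment. Thus $M(U)$ is a subarray of $j!\,\kappa_j(f_U)$.

Let $U,U'\in\mathcal U$ and $D=U'-U$. Differentiating along the exponential family $f_{U+vD}$, $0\le v\le1$, and using (4.15), we get
$$\langle D,M(U')-M(U)\rangle=\int_0^1\operatorname{Cov}_v\big(D(X),\chi(X)D(X)\big)\,dv\ge2^{-j-1}|D|^2$$
and
$$\mathrm{KL}(f_U\|f_{U'})=\int_0^1(1-v)\operatorname{Var}_v\big(\chi(X)D(X)\big)\,dv\le2(2j)^j|D|^2. \tag{4.16}$$
The first display gives $|\kappa_j(f_U)-\kappa_j(f_{U'})|\ge2^{-j-1}|D|/j!$. By Lemma 4.5 with $K=2$,
$$H^2(f_U^{*m},f_{U'}^{*m})\ge\tfrac19\wedge(2j)^{-cj}\,m^{2-j}\,|U-U'|^2. \tag{4.17}$$

*Packing.* Let $N=p^j$, and draw a tensor $E$ uniformly from $\{-1,1\}^N$. Its injective norm is at most twice its maximum over a product of $1/(2j)$-nets of the $j$ unit spheres. This product has at most $(1+4j)^d$ points. By Hoeffding's inequality, at least half of all sign tensors therefore satisfy $\|E\|_{\rm inj}\le cj\sqrt d$.

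A Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ points. A greedy choice thus gives at least $\frac12e^{N/8}$ such tensors, with $N\le|E-E'|^2\le4N$ for any two of them.

Take $U=aE$ with
$$a^2=(2j)^{-c_6j}\min\{d^{1-j},1/n\}.$$
For large $c_6$, all these tensors lie in $\mathcal U$, and (4.16) bounds the divergences between the sample laws by $N/100$. By Fano's lemma, every rule for identifying $E$ has maximal error probability at least $1/2$. Moreover,
$$|U-U'|^2\ge a^2N\ge(2j)^{-cj}\min\{d,d^j/n\}.$$
Combining this with (4.17) proves (3.4). □

#### 4.2.3 Proof of Theorem 3.1

**Minimax risk.** The upper bound follows from (3.3) and $H^2\le2$.

If $n<d$, then $r_n=1$, and (3.4) with $j=1$ gives the lower bound. Otherwise $d^{k-1}\le n<d^k$. For $j=1$, $k$ and $k+1$, the quantity $m^{2-j}\min\{d,d^j/n\}$ then equals
$$\frac{md}n,\qquad\frac{d^k}{n\,m^{k-2}},\qquad\frac d{m^{k-1}}$$
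respectively. The lower bound follows from (3.4). The table records which of these three terms is largest. If $n\le d^A$, then $k\le\max\{2,A+1\}$.

**Sample size.** For $\alpha>1$, use (3.3) with $k=2$ and (3.4) with $j=1$.

For $\alpha\le1$, let $q=\lfloor1/\alpha\rfloor+2$. Then $dm^{1-q}\to0$, while $dm^{2-q}$ stays bounded away from zero. Also $d^qm^{2-q}\asymp d^{e(\alpha)}$ and $md=O(d^{e(\alpha)})$. Sufficiency follows from (3.3) with $k=q$, and necessity from (3.4) with $j=q$. □

#### 4.2.4 Proof of Theorem 3.2

**Threshold: upper bound.** Fix $d$, $m$ and $u>0$. Form $\lfloor n/m\rfloor$ disjoint sums of $m$ observations. Convolve their empirical measure with $\mathcal N(0,2u\hat\Sigma)$, where $\hat\Sigma$ is the sample covariance of $X_1,\dots,X_n$. This estimator is affine equivariant, so we may take $\mu$ isotropic.

As $n\to\infty$, $\hat\Sigma\to I$ in probability, and the empirical measure converges in mean to $\mu^{*m}$ in the $1$-Wasserstein distance. Both convergences are uniform in $\mu$, because fourth moments are uniformly bounded. Convolution with $\mathcal N(0,2uI)$ is Lipschitz from this distance to total variation. The estimator therefore converges in total variation to $\mu^{*m}*\mathcal N(0,2uI)$, in mean and uniformly in $\mu$. Apply Lemma 4.2 and let $u\to0$.

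**Threshold: lower bound.** Let $\varepsilon=4/K\le1/2$. For a law $\pi$ on $[0,1]$ with variance at least $1/16$, put
$$\mu_\pi=\varepsilon\,\mathrm{Unif}[0,1]+(1-\varepsilon)\pi .$$
Its variance is at least $1/16$, and
$$\operatorname{Var}_{\mu_\pi}F\le\frac14\Big(\int_0^1|F'|\Big)^2\le\frac1{4\varepsilon}\int F'^2\,d\mu_\pi=\frac K{16}\int F'^2\,d\mu_\pi .$$
Hence $\mu=\mu_\pi^{\otimes d}$ belongs to $\mathcal P_d(K)$.

Fix $n$ and an estimator $\hat g$. Let $\pi$ be the empirical measure of $N>nd$ independent uniform points. Its variance is at least $1/16$ with probability tending to one as $N\to\infty$. Generate the sample by first drawing the indices of the atoms that it uses. There are at most $nd$ of them. Given these indices and the sample, the unused atoms are still independent and uniform.

Let $\mathcal A$ be the set of vectors having at least one coordinate equal to a sum of $m$ unused atoms, with repetitions allowed. Conditionally on the indices and the sample, each such sum has a continuous law. By Fubini's theorem, $\hat g(\mathcal A)=0$ almost surely. Consequently
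$$H^2(\hat g,\mu^{*m})\ge\mu^{*m}(\mathcal A)\ge1-\big(1-(1-\varepsilon)^m(1-nd/N)^m\big)^d .$$
Average over those $\pi$ whose variance is at least $1/16$, let $N\to\infty$, and use $(1-\varepsilon)^m\ge e^{-8m/K}$.

**Intermediate range.** Let $k=\lceil6\log d/\log m\rceil$. If $c_*$ is large, the constant in (3.3) is at most $m^{k/4}$. For $n=d^{3k}$, the right side of (3.3) is then at most $2d^{-k}+d^{-5/2}$. This is below $c_0/2$, because $d\ge4^{c_*}$.

Conversely, let $j=\lfloor\log d/(2\log m)\rfloor$. If $j\ge1$ and $c_*$ is large, then $(2j)^c\le m$, so $(2j)^{-cj}m^{2-j}d\ge1$. By (3.4), the risk is at least $c_0$ for $n\le d^{j-1}$. The same bound at order one shows that it is also at least $c_0$ for $n\le d$.

The least admissible $n$ therefore lies between $d^{\max\{1,j-1\}}$ and $d^{3k}$. Both exponents are of order $\log d/\log m$. □
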